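\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmin}{\underline{w}}

\title{Detecting a Controlled Markov Decision Process:\\
An Elementary Proof of Exponential Error Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent can afford to be myopic when its actions have no effect on future states. Epperlein et al.\ proposed deciding this question online with a likelihood-ratio test. Their main theorem says that the probability of overlooking such an effect decays exponentially, at an explicit rate, and its proof combines three large-deviation estimates for Markov chains. We give a short proof in which the only tail bound is Markov's inequality. Perturbing one row of the fitted null model bounds the likelihood ratio by the sum of two explicit products, and the mean of each product decreases geometrically. The proof gives a larger rate and a bound for every sample size. It also yields exponential decay for agents whose policies change as they learn. We deduce the regret bound and compare the rates on a broker example.
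\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a broker who repeatedly buys from one of several suppliers. If tomorrow's prices do not depend on today's purchase, the broker should take the best current offer. If the suppliers react to purchases, it may pay to plan ahead. The two situations call for different reinforcement learning (RL) algorithms, and the broker usually does not know which one it faces.

Epperlein, Overko, Zhuk, King, Bouneffouf, Cullen and Shorten~\cite{rlapse} use this example to motivate RLAPSE, a scheme in which a likelihood-ratio (LR) test selects the algorithm. The costly mistake is a Type~2 error, where the test keeps the myopic algorithm although actions do affect the state. The main theorem of that paper~\cite[Theorem~4]{rlapse}, on which its regret bound rests, shows that this mistake has exponentially small probability.

The difficulty is that the test compares two models fitted to the same dependent data. The proof in~\cite{rlapse} handles this by controlling the empirical transition frequencies through large deviation theory. We observe that these frequencies need not be controlled at all. Some transition has different true probabilities under two actions, whereas the fitted null model assigns it a single probability. All we use about this fitted number is which side of the midpoint of the two true values it lies on. Each of the two cases bounds the likelihood ratio by a product containing no fitted quantity, and the mean of that product can be estimated one step at a time. The resulting proof uses no large deviation principle, concentration inequality or entropy inequality, and no result from~\cite{rlapse}.

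\subsection{Paper structure}
Section~\ref{sec:primer} fixes the model. Section~\ref{sec:test} describes the test and discusses earlier work. Section~\ref{sec:results} states the results, Section~\ref{sec:eval} works out an example, and Section~\ref{sec:conc} concludes. The two theorems are proved in full in the appendix.

\section{Primer on Markov decision processes}\label{sec:primer}
A Markov decision process (MDP) has $N$ states, $A$ actions, rewards $r(s,a)$ and transition probabilities $P(s'\mid s,a)$. Write $S_t$ and $A_t$ for the state and action at time $t$, and $\F_t$ for the $\sigma$-field generated by $S_0,A_0,\dots,A_{t-1},S_t$. The law of $S_0$ is arbitrary, and
\[
\PP(S_{t+1}=s'\mid \F_t,A_t)=P(s'\mid S_t,A_t).
\]

\subsection{Controlled and uncontrolled MDPs}
The influence of the actions is measured by
\begin{equation}\label{eq:theta}
\theta=\max_{i,j,a,b}\bigl(P(j\mid i,a)-P(j\mid i,b)\bigr).
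\end{equation}
The MDP is \emph{controlled} if $\theta>0$ and \emph{uncontrolled} if $\theta=0$. In the second case the law of the state sequence is the same for every agent, so maximizing the immediate reward is optimal.

The MDP is \emph{communicating} if the directed graph with an edge $s\to s'$ whenever $\max_aP(s'\mid s,a)>0$ is strongly connected. We write $P_{\min}$ for the smallest nonzero transition probability.

\subsection{Exploring agents}
Let $0<\varepsilon\le1$. An agent is \emph{$\varepsilon$-exploring} if $\PP(A_t=a\mid\F_t)\ge\varepsilon/A$ for all $t$ and $a$. Q-learning with $\varepsilon$-greedy action selection is an example. Such an agent is \emph{homogeneous} if $\PP(A_t=a\mid\F_t)=\pi^{(E)}_a(S_t)$ for a fixed policy
\[
\pi^{(E)}_a(s)=\frac{\varepsilon}{A}+(1-\varepsilon)\,\pi_E(a\mid s).
\]
The states then form a Markov chain with transition matrix $P_E(s,s')=\sum_a\pi^{(E)}_a(s)P(s'\mid s,a)$. This matrix is irreducible exactly when the MDP is communicating.

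\section{Structure estimation by a likelihood-ratio test}\label{sec:test}
After $T$ transitions, a candidate transition model $Q$ has likelihood
\[
\ell(Q)=\prod_{t=0}^{T-1}Q(S_{t+1}\mid S_t,A_t),
\]
up to factors that do not depend on $Q$. Let $\ell_1$ be the maximum of $\ell(Q)$ over all models, and let $\ell_0$ be the maximum over uncontrolled models. Both maxima are attained and positive. The test accepts the hypothesis $\theta=0$ when
\[
L_T:=2\ln(\ell_1/\ell_0)\le\chi .
\]
In~\cite{rlapse}, $\chi$ is the $(1-\alpha)$-quantile of the chi-squared distribution with $N(N-1)(A-1)$ degrees of freedom, where $0<\alpha<1$. Our theorems hold for any fixed $\chi\ge0$.

RLAPSE trains a myopic algorithm $\A_0$ and a general algorithm $\A_1$ on the same data. During a fixed initial period $\A_0$ chooses the actions. Afterwards the test is repeated at every step, and control goes to $\A_0$ if it accepts and to $\A_1$ if it rejects.

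\subsection{Related work}
The closest work is~\cite{rlapse}, and we know of no other proof of its Type~2 error theorem. That proof passes to the chain of state--action pairs, identifies the limit of $L_T/T$, and bounds the limit from below by Pinsker's inequality. It then splits the deviation into three terms, which it treats with the large deviation rate functions of three empirical measures. The same paper bounds the loss of a myopic policy by a short and separate perturbation argument, which we do not revisit.

LR tests for Markov chains are classical~\cite{ag}. Sethi et al.~\cite{sethi} study the expected stopping time of sequential tests with a composite Markov null. Zhang, Gottesman and Doshi-Velez~\cite{zgd} choose between bandit and MDP algorithms with a Bayesian test.

The individual devices in our proof are known. Factors of the form $1+\eta(Y-q)$ appear in the dual formula of Honda and Takemura~\cite{ht} for a minimum relative entropy, and in testing by betting~\cite{wsr}. Bounding a lower tail through a negative moment is Chernoff's method~\cite{chernoff}, and Forr\'e~\cite[Section~4.1]{forre} gives its conditional form for the Type~2 error of betting tests. Cutting time into blocks that each have a fixed chance of success is a standard argument, used for instance by Stein~\cite{stein}. Our contribution is the reduction of the RLAPSE statistic to two such products (Lemma~\ref{lem:compare}), which makes these devices sufficient.

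The proof has three steps:
\begin{enumerate}[A),nosep]
\item \emph{comparison:} on every sample path, $\ell_0/\ell_1$ is at most one of two fixed products;
\item \emph{contraction:} each product shrinks in conditional mean whenever a certain state is visited;
\item \emph{return:} that state has a fixed chance of being visited in each block of time.
\end{enumerate}

\section{Main results}\label{sec:results}

\subsection*{Preliminaries}
For a controlled MDP, the Type~2 error probability and its decay rate are
\[
\beta(T)=\PP(L_T\le\chi),\qquad
\kappa^*=\sup\Bigl\{\kappa:\lim_{T\to\infty}e^{\kappa T}\beta(T)=0\Bigr\}.
\]
In~\cite{rlapse}, the error event is that \emph{every} test up to time $T$ accepts. On that event $\A_0$ has acted throughout, so its probability is at most our $\beta(T)$ for the agent that always follows $\A_0$. Our bounds therefore cover that definition too.

For a homogeneous agent in a communicating MDP, let $w$ be the stationary row vector of $P_E$, and let $\wmin=\min_sw_s>0$. Let
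\[
\tau=\tau_1(P_E)=\max\Bigl\{\|zP_E\|_1:\ \|z\|_1=1,\ \sum\nolimits_sz_s=0\Bigr\}\in[0,1]
\]
be the coefficient of ergodicity.

\begin{definition}
Let $k\ge1$ be an integer and $0<p\le1$. A state $i$ is \emph{$(k,p)$-reachable} if, for every $u\ge0$, almost surely
\[
\PP(S_t=i\text{ for some }u\le t<u+k\mid\F_u)\ge p .
\]
\end{definition}

\subsection{Finite-sample bound for the test}
Steps A) and B) give the following bound.

\begin{theorem}\label{thm:finite}
Let an $\varepsilon$-exploring agent act in a controlled MDP. Suppose that a state $i$ attaining the maximum in~\eqref{eq:theta} is $(k,p)$-reachable, and put $\delta=\varepsilon\theta^2/(32A)$. Then, for all $T\ge0$,
\begin{equation}\label{eq:finite}
\beta(T)\le 2e^{\chi/2}(1-p\delta)^{\lfloor T/k\rfloor}.
\end{equation}
In particular, $\kappa^*\ge p\delta/k$.
\end{theorem}

The proof is in Section~\ref{app:finite} of the appendix.

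\subsection{Decay rate of the Type 2 error}
Step C) supplies $k$ and $p$.

\begin{theorem}\label{thm:rate}
Let an $\varepsilon$-exploring agent act in a controlled, communicating MDP. Then $\beta(T)$ decays exponentially, that is, $\kappa^*>0$. If the agent is homogeneous, then
\begin{equation}\label{eq:rate}
\kappa^*\ge\frac{\varepsilon\,\theta^2\,\wmin^2\,(1-\tau)}{192\,A}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:rate} of the appendix.

Theorem~\ref{thm:rate} contains Theorem~4 of~\cite{rlapse}. That theorem concerns a homogeneous agent whose state--action chain is irreducible (the assumption is made in Section~A.3 there), so the MDP is communicating.\footnote{Some such assumption is necessary: if $S_0$ is absorbing under every action, then $L_T=0$ for all $T$.} It asserts exponential decay, together with
\begin{equation}\label{eq:old}
\kappa^*\ge c\,\varepsilon^2\theta^2P_{\min}^2\wmin^2,\qquad
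c=\frac{1}{2AN(24A)^2}\min\Bigl\{1,\frac{AN(1-\tau)^2}{4}\Bigr\}.
\end{equation}
The second entry of the minimum gives $c\le(1-\tau)^2/(4608A^2)$. Hence the right side of~\eqref{eq:rate} is at least $24A/(\varepsilon P_{\min}^2)$ times the bound in~\eqref{eq:old}. Both bounds vanish when $\tau=1$, and the first assertion of Theorem~\ref{thm:rate} covers that case.

\subsection{Consequence for regret}
The regret used in~\cite{rlapse} is $R(T)=\sum_{t=1}^T\bigl(r(S_t,A_t^*)-r(S_t,A_t)\bigr)$, where $A_t^*$ is an optimal action. Let $R^m_{\mathrm u}$ and $R^m_{\mathrm c}$ denote positive nondecreasing regret bounds for $\A_m$ in the uncontrolled and controlled cases. We take these to bound the expected regret on those steps $t\le T$ at which $\A_m$ is in control within RLAPSE. This is an assumption on the two algorithms, also used implicitly in~\cite[Section~A.4]{rlapse}. No bound $R^0_{\mathrm c}$ is needed.

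\begin{corollary}[{cf.\ \cite[Corollary~5]{rlapse}}]\label{cor:regret}
Run RLAPSE at a fixed level $\alpha$ in a communicating MDP, with algorithms $\A_0$ and $\A_1$ that both give every action probability at least $\varepsilon/A$ at every step. If the MDP is controlled, then
\[
\E R(T)\le R^1_{\mathrm c}(T)+\mathrm O(1)=\mathrm O\bigl(R^1_{\mathrm c}(T)\bigr).
\]
If it is uncontrolled, then $\E R(T)\le C_\alpha\bigl(\alpha R^1_{\mathrm u}(T)+(1-\alpha)R^0_{\mathrm u}(T)\bigr)$, where $C_\alpha=1/\min\{\alpha,1-\alpha\}$.
\end{corollary}

\begin{proof}
RLAPSE, with all its switches, is itself an $\varepsilon$-exploring agent. In the controlled case Theorem~\ref{thm:rate} therefore gives $\sum_T\beta(T)<\infty$. So the expected total number of steps given to $\A_0$ is finite, and each costs at most $\max r-\min r$. In the uncontrolled case, use $\E R(T)\le R^0_{\mathrm u}(T)+R^1_{\mathrm u}(T)$.
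\end{proof}

\section{Evaluation}\label{sec:eval}
We evaluate the bounds on the controlled toy broker example of~\cite{rlapse}. There are two suppliers with two price levels each, so $N=4$ and $A=2$. At each step the prices switch levels independently with probability $0.5$, except that a high price of supplier~1 drops with probability $0.3$ when supplier~2 is chosen. Thus $\theta=0.1$ and $P_{\min}=0.15$.

Take $\varepsilon=0.2$, and let $\pi_E$ always choose supplier~1. The rows of $P_E$ are $(0.25,0.25,0.25,0.25)$ and $(0.24,0.24,0.26,0.26)$, so $\tau=0.02$ and $\wmin=12/49$. The maximum in~\eqref{eq:theta} is attained at the states where supplier~1 has a high price. Each of these is entered with probability at least $1/4$ from any state under any action, and so is $(2,1/4)$-reachable for every agent. Table~\ref{tab:rates} lists the resulting bounds. We have not optimized constants and do not claim that any of them is sharp.

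\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Bound & Agent & Lower bound on $\kappa^*$\\
\midrule
\eqref{eq:old}, from~\cite{rlapse} & the fixed policy above & $1.4\times10^{-11}$\\
Theorem~\ref{thm:rate} & the fixed policy above & $3.0\times10^{-7}$\\
Theorem~\ref{thm:finite} with $k=2$, $p=1/4$ & any $0.2$-exploring agent & $3.9\times10^{-6}$\\
\bottomrule
\end{tabular}
\caption{Guaranteed decay rates in the broker example, rounded down.}
\label{tab:rates}
\end{table}

\section{Conclusions}\label{sec:conc}
The exponential decay of the Type~2 error in RLAPSE follows from perturbing one row of the null fit and applying Markov's inequality. Since the argument never requires empirical frequencies to converge, it applies directly to an agent that learns and switches algorithms while the test is running.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
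By the choice of $i$, there are a state $j$, actions $a_+,a_-$ and a number $q\in(0,1)$ with
\[
P(j\mid i,a_\pm)=q\pm\theta/2 .
\]
For each sign $\sigma\in\{+,-\}$, define
\[
X_t^\sigma=\sigma\,\frac{\theta}{8}\,\bigl(\one\{S_{t+1}=j\}-q\bigr)\,\one\{S_t=i,\ A_t=a_\sigma\},
\qquad
W_T^\sigma=\prod_{t=0}^{T-1}\frac{1}{1+X_t^\sigma}.
\]
Since $|X_t^\sigma|\le\theta/8\le1/8$, the product $W_T^\sigma$ is positive. It is $\F_T$-measurable, and $W_0^\sigma=1$.

\begin{lemma}\label{lem:compare}
On every sample path, $\ell_0/\ell_1\le W_T^++W_T^-$.
\end{lemma}

\begin{lemma}\label{lem:contract}
For either sign, $\E W_T^\sigma\le(1-p\delta)^{\lfloor T/k\rfloor}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Markov's inequality and the two lemmas,
\[
\beta(T)=\PP\bigl(\ell_0/\ell_1\ge e^{-\chi/2}\bigr)
\le e^{\chi/2}\,\E\bigl[W_T^++W_T^-\bigr]
\le2e^{\chi/2}(1-p\delta)^{\lfloor T/k\rfloor}.
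\]
The bound on $\kappa^*$ follows from $1-p\delta\le e^{-p\delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $Q_0(s'\mid s)$ be an uncontrolled model attaining $\ell_0$. Put $\hat q=Q_0(j\mid i)$, and choose $\sigma$ so that $\sigma(q-\hat q)\ge0$. Let $Q_1$ agree with $Q_0$ except in the row $(i,a_\sigma)$, where
\[
Q_1(s'\mid i,a_\sigma)=Q_0(s'\mid i)\Bigl[1+\sigma\,\frac{\theta}{8}\bigl(\one\{s'=j\}-\hat q\bigr)\Bigr].
\]
This row is nonnegative and sums to $1+\sigma\frac{\theta}{8}(\hat q-\hat q)=1$, so $Q_1$ is a transition model. By the choice of $\sigma$, replacing $\hat q$ with $q$ does not increase the bracket. Hence
\[
\ell_1\ge\ell(Q_1)\ge\ell_0\prod_{t=0}^{T-1}(1+X_t^\sigma)=\ell_0/W_T^\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Drop the superscript $\sigma$, and condition on $\F_t$ and $A_t$. If $(S_t,A_t)\ne(i,a_\sigma)$, then $X_t=0$. Otherwise $X_t$ has conditional mean $\theta^2/16$, and
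\[
\frac1{1+X_t}=1-X_t+\frac{X_t^2}{1+X_t}\le1-X_t+\frac{\theta^2}{32},
\]
so $1/(1+X_t)$ has conditional mean at most $1-\theta^2/32$. Given $\F_t$, the action $a_\sigma$ has probability at least $\varepsilon/A$. Therefore
\begin{equation}\label{eq:step}
\E[W_{t+1}\mid\F_t]\le W_t-\delta\,W_t\one\{S_t=i\}.
\end{equation}

Now consider a block of times $u\le t<u+k$. The product changes only on steps taken from $i$, so $W_t=W_u$ at the first visit to $i$ in the block. Given $\F_u$, there is such a visit with probability at least $p$. Taking expectations in~\eqref{eq:step} and summing over the block, we obtain
\[
\E W_{u+k}\le\E W_u-\delta\,\E\sum_{t=u}^{u+k-1}W_t\one\{S_t=i\}\le(1-p\delta)\,\E W_u .
\]
Apply this to the first $\lfloor T/k\rfloor$ blocks. By~\eqref{eq:step}, the remaining steps do not increase the mean.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
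Fix a state $i$ attaining the maximum in~\eqref{eq:theta}. Since the MDP is communicating, every state has a path to $i$ with at most $N-1$ edges. Whatever the history, an $\varepsilon$-exploring agent follows the next edge of that path with probability at least $\varepsilon P_{\min}/A$. Thus $i$ is $\bigl(N,(\varepsilon P_{\min}/A)^{N-1}\bigr)$-reachable, and Theorem~\ref{thm:finite} gives $\kappa^*>0$.

For~\eqref{eq:rate}, let the agent be homogeneous. We may assume $\tau<1$. Put
\[
k=\Bigl\lceil\frac{2}{\wmin(1-\tau)}\Bigr\rceil\le\frac{3}{\wmin(1-\tau)} .
\]
From $k\tau^{k-1}\le1+\tau+\dots+\tau^{k-1}\le1/(1-\tau)$ we get $\tau^{k-1}\le\wmin/2$. Let $e_s$ be the unit row vector at a state $s$. The vector $e_sP_E^{k-1}-w=(e_s-w)P_E^{k-1}$ has sum zero and, by the definition of $\tau$, has $1$-norm at most $2\tau^{k-1}$. Each of its entries is therefore at least $-\tau^{k-1}$, and
\[
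P_E^{k-1}(s,i)\ge w_i-\tau^{k-1}\ge\wmin/2\qquad\text{for every }s.
\]
So $i$ is $(k,\wmin/2)$-reachable, and Theorem~\ref{thm:finite} gives
\[
\kappa^*\ge\frac{\wmin}{2}\cdot\frac{\varepsilon\theta^2}{32A}\cdot\frac{\wmin(1-\tau)}{3}
=\frac{\varepsilon\,\theta^2\,\wmin^2\,(1-\tau)}{192\,A},
\]
which is~\eqref{eq:rate}. \qed

\end{document}
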